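# Traps of the Naive Cayley Parametrization for Optimization over Stiefel Manifold: The Threshold $N=2p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive Cayley parametrization minimizes a cost over the Stiefel manifold $\mathrm{St}(p,N)$ by running a Euclidean algorithm in one fixed Cayley chart. It is known to slow down near the singular points of the chart. We ask whether it can fail altogether, and show that the answer changes at $N=2p$. Consider Armijo line-search sequences whose directions lie within a prescribed acute angle of the negative gradient. We call an open set a *trap* if no such sequence started in it has a stationary cluster point. (i) If $p<N\le 2p$, every $C^2$ cost with a unique, nondegenerate minimizer has a trap for an open set of center points, however large the angle and the stepsizes are. (ii) If $N>2p$, then for every analytic or, more generally, definable cost, almost no center point has a trap, however small the angle is. (iii) Exceptional center points occur for all $p\ge2$. In particular, under bounded stepsizes, the toy problem used by Kume and Yamada to illustrate slow convergence has a trap.

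## 1. Introduction

For integers $1\le p<N$, let $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$. We consider the usual first-order goal of optimization with orthogonality constraints.

**Problem 1.1.** Let $f:\mathbb R^{N\times p}\to\mathbb R$ be of class $C^2$. Find a *stationary point* of $f$, i.e., a point $U\in\mathrm{St}(p,N)$ at which the tangential gradient
$$\operatorname{grad}f(U):=(I-UU^{\mathsf T})\nabla f(U)+U\operatorname{Skew}(U^{\mathsf T}\nabla f(U))$$
vanishes.

Each *center point* $S\in\mathrm O(N)$ determines a generalized Cayley transform $\Phi_S$ [2]. It identifies the complement of a *singular-point set* $E_{N,p}(S)\subset\mathrm{St}(p,N)$, of codimension $N-p$, with a Euclidean space $Q_{N,p}$. The *naive Cayley parametrization (CP) strategy* [2, 3] fixes $S$, applies a Euclidean algorithm to $f_S:=f\circ\Phi_S^{-1}$, and maps the iterates $V_n$ back to $U_n:=\Phi_S^{-1}(V_n)$.

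This strategy performs poorly when a minimizer lies near $E_{N,p}(S)$. Kume and Yamada [1, 2] call this the *singular-point issue*, and explain it as slow convergence caused by the insensitivity of $\Phi_S^{-1}$ far from the origin. Their adaptive strategy [1] changes the center point, as do the methods in [4, 5, 6]. For a fixed center point, Euclidean theory gives $\liminf_n\|\nabla f_S(V_n)\|=0$, but this does not solve Problem 1.1 when $(V_n)$ is unbounded. On the other hand, one might expect a singular set of high codimension, placed at random, to be harmless. This leads to the following question:

> *Does the singular-point issue only delay the naive CP strategy, or can it keep the strategy away from every stationary point forever?*

We answer it for line-search methods of Armijo-type, in terms of the traps of Definition 2.2.

- For $N\le2p$, traps occur for an open set of center points (Theorem 3.2). All trapped sequences converge to the same non-stationary singular point. This happens although the codimension of $E_{N,p}(S)$ can be as large as $N/2$.
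- For $N>2p$ and definable $f$, a trap can exist only if $S$ satisfies an explicit degeneracy condition. This condition holds only on a null set, and it never holds for right-invariant costs such as that of eigenbasis extraction (Theorem 3.5).
- The null set matters: the toy problem of [1, Section 4.1], with $(p,N)=(10,1000)$, has a trap under bounded stepsizes (Theorem 4.1).

**Notation.** We put $k:=N-p$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. For vectors and tuples we also write $x\cdot y$ and $|x|$. The space of $m\times m$ skew-symmetric matrices is $Q_{m,m}$, and $\operatorname{Skew}(Z):=(Z-Z^{\mathsf T})/2$. The first $p$ columns of $S$ and of $I$ form $S_{\rm le}$ and $I_{N\times p}$. The first $p$ rows and the last $k$ rows of $U$ form $U_{\rm up}$ and $U_{\rm lo}$.

## 2. Preliminaries

### 2.1. Generalized Cayley transform

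The space $Q_{N,p}$ consists of the matrices
$$V=\begin{bmatrix}A&-B^{\mathsf T}\\B&0\end{bmatrix},\qquad A\in Q_{p,p},\quad B\in\mathbb R^{k\times p}.$$
We abbreviate this as $V=(A,B)$, so that $\|V\|^2=\|A\|^2+2\|B\|^2$. Put $L:=A+B^{\mathsf T}B$. By [2, Proposition 2.2], the map
$$\Phi_S^{-1}(V)=2S(I+V)^{-1}I_{N\times p}-S_{\rm le}=S\begin{bmatrix}I_p-L\\-2B\end{bmatrix}(I_p+L)^{-1}\tag{1}$$
is a diffeomorphism from $Q_{N,p}$ onto the complement in $\mathrm{St}(p,N)$ of
$$E_{N,p}(S):=\{U\in\mathrm{St}(p,N)\mid\det(I_p+S_{\rm le}^{\mathsf T}U)=0\}.$$
Since $\Phi_S^{-1}=S\Phi_I^{-1}$, replacing $f$ by $f(S\,\cdot)$ reduces any fixed center point to $S=I$.

We need the gradient formula of [2] in the following form.

**Lemma 2.1 (Gradient of $f_S$).** *Let $V=(A,B)$ and $U=\Phi_S^{-1}(V)$.*

*(a) The map $\Phi_S^{-1}$ is $2$-Lipschitz, and*
$$\|\nabla f_S(V)\|\le\|\operatorname{grad}f(U)\,(U+S_{\rm le})^{\mathsf T}\|\le2\|\operatorname{grad}f(U)\|.$$

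*(b) Let $S=I$, and put $M:=I_p+L$, $X:=M^{-1}$, $W:=(U+I_{N\times p})/2$, $G:=\nabla f(U)$, $K:=W^{\mathsf T}GX^{\mathsf T}$ and $H:=K+K^{\mathsf T}$. Then*
$$-\nabla f_I(V)=(K-K^{\mathsf T},\ G_{\rm lo}X^{\mathsf T}+BH).$$

*Proof.* We may take $S=I$. We have $\mathrm D\Phi_I^{-1}(V)[Y]=-2(I+V)^{-1}YW$, and both $(I+V)^{-1}$ and $W$ have spectral norm at most $1$. This gives (a). For (b), differentiating $W_{\rm up}=X$ and $W_{\rm lo}=-BX$ yields
$$df_I=-2\langle G_{\rm lo}X^{\mathsf T},dB\rangle-2\langle K,dM\rangle=-\langle K-K^{\mathsf T},dA\rangle-2\langle G_{\rm lo}X^{\mathsf T}+BH,dB\rangle.\qquad\square$$

### 2.2. Line-search methods of Armijo-type and their traps

Throughout, we fix arbitrary constants $c\in(0,1)$, $\theta\in(0,\pi/2)$ and $\Gamma\in(0,\infty]$, and put $\eta:=c\cos\theta$.

**Definition 2.2 (Runs and traps).** Let $F:=f_S$. A step $V\to V+Y$ with $\nabla F(V)\ne0$ and $Y\neq0$ is *admissible* if
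$$\angle(Y,-\nabla F(V))\le\theta,\qquad F(V+Y)\le F(V)+c\langle\nabla F(V),Y\rangle,\qquad\|Y\|\le\Gamma\|\nabla F(V)\|.\tag{2}$$
A *run* is a sequence $(V_n)_{n\ge0}$ such that

(a) each step is admissible, except that $V_{n+1}=V_n$ if $\nabla F(V_n)=0$;

(b) if $(V_n)$ is bounded, then $\liminf_n\|\nabla F(V_n)\|=0$.

A *trap* is a nonempty open set $\mathcal T\subset Q_{N,p}$ such that, for every run with $V_0\in\mathcal T$, no cluster point of $(U_n)$ is a stationary point of $f$.

The Armijo condition and (b) are taken from the Type A algorithms of [1]. The first condition in (2) is the standard angle condition, and $\Gamma=\infty$ leaves the stepsizes unbounded. For example, gradient descent with the usual backtracking generates runs. Every admissible step satisfies
$$F(V)-F(V+Y)\ge\eta\|\nabla F(V)\|\,\|Y\|.\tag{3}$$

**Remark 2.3 (The stopping test does not detect a trap).** Since $F$ is bounded, (3) gives $\sum_n\|\nabla F(V_n)\|\|V_{n+1}-V_n\|<\infty$. Hence $\liminf_n\|\nabla F(V_n)\|=0$ also holds for every unbounded run.

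## 3. Traps of the naive Cayley parametrization

### 3.1. Coordinates around singular points

Fix $1\le\ell\le p$. For
$$w=(C,\beta,u)\in Q_{p-\ell,p-\ell}\times\mathbb R^{k\times(p-\ell)}\times\mathbb R^{(p-\ell)\times\ell},$$
put $a:=\begin{bmatrix}I_\ell\\u\end{bmatrix}$ and $B_0:=[\,0\ \ \beta\,]\in\mathbb R^{k\times p}$. For $(\alpha,b)$ and $(\alpha',z)$ in $Q_{\ell,\ell}\times\mathbb R^{k\times\ell}$, define
$$V(w;\alpha,b):=\big(\operatorname{diag}(0,C)+a\alpha a^{\mathsf T}+B_0^{\mathsf T}ba^{\mathsf T}-ab^{\mathsf T}B_0,\ \ B_0+ba^{\mathsf T}\big)\tag{4}$$
and $\Xi(w;\alpha',z):=\Phi_{S'}^{-1}(A',B')$, where
$$S':=\operatorname{diag}(-I_\ell,I_{N-\ell}),\qquad A':=\begin{bmatrix}\alpha'&-(u+\beta^{\mathsf T}z)^{\mathsf T}\\u+\beta^{\mathsf T}z&C\end{bmatrix},\qquad B':=[\,z\ \ \beta\,].$$
The map $\Xi$ is a diffeomorphism onto an open subset of $\mathrm{St}(p,N)$. It is related to $\Phi_I^{-1}$ by a principal pivot transform of $L$ (see, e.g., [7]).

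**Lemma 3.1.** *Let $Z:=\alpha'+z^{\mathsf T}z$. If $Z$ is singular, then $\Xi(w;\alpha',z)\in E_{N,p}(I)$. Otherwise,*
$$\Xi(w;\alpha',z)=\Phi_I^{-1}(V(w;\alpha,b)),\qquad\alpha:=\operatorname{Skew}(Z^{-1}),\quad b:=zZ^{-1}.$$
*In this case $\alpha+b^{\mathsf T}b=Z^{-1}$, so $(\alpha',z)\mapsto(\alpha,b)$ is an involution.*

*Proof.* With $L_0:=C+\beta^{\mathsf T}\beta$, we have
$$L':=A'+B'^{\mathsf T}B'=\begin{bmatrix}Z&-u^{\mathsf T}\\u+2\beta^{\mathsf T}z&L_0\end{bmatrix}.$$
Suppose $Zx=0$ with $x\ne0$. Then $|zx|^2=x^{\mathsf T}Zx=0$ and $(I_p+L')\binom x0=ax$. By (1), $\Xi\,ax=-I_{N\times p}ax$, so the point is singular.

Suppose $Z$ is invertible. The symmetric part of $Z^{-1}$ is $Z^{-\mathsf T}z^{\mathsf T}zZ^{-1}=b^{\mathsf T}b$. Hence the matrix $L$ associated with (4) is $\operatorname{diag}(0,L_0)+(2B_0^{\mathsf T}b+aZ^{-1})a^{\mathsf T}$. For $T:=\begin{bmatrix}Z&-u^{\mathsf T}\\0&I_{p-\ell}\end{bmatrix}$ we have $a^{\mathsf T}T=[\,Z\ \ 0\,]$, and thus
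$$BT=B',\qquad LT=\begin{bmatrix}I_\ell&0\\u+2\beta^{\mathsf T}z&L_0\end{bmatrix}.$$
Therefore $(I_p+L)T=I_p+L'$ and $(I_p-L)T=\operatorname{diag}(-I_\ell,I_{p-\ell})(I_p-L')$. The claim follows from (1). $\square$

### 3.2. Existence of traps for $N\le2p$

A local minimizer of $f$ over $\mathrm{St}(p,N)$ is *nondegenerate* if its Hessian in local coordinates is positive definite.

**Theorem 3.2 (Traps for an open set of center points).** *Let $p<N\le2p$, and let $U^\star$ be a nondegenerate local minimizer of $f$. Assume that $\Gamma<\infty$ or that $U^\star$ is the unique global minimizer. Then there is a nonempty open set $\mathcal S\subset\mathrm O(N)$ with the following property. For every $S\in\mathcal S$, there are a non-stationary point $\bar U\in E_{N,p}(S)$ and a nonempty open set $\mathcal T\subset Q_{N,p}$ such that every run started in $\mathcal T$ stays in $\mathcal T$ and satisfies $U_n\to\bar U$.*

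The idea is as follows. For $\ell=1$, the singular set is locally $\{z=0\}$, and $b=z/|z|^2\in\mathbb R^k$. To pass around the singular set, a run must turn the vector $b$. The term $B_0^{\mathsf T}b$ in (4) can make motion in $p-1$ directions arbitrarily long in $Q_{N,p}$. When $k-1\le p-1$, these can be all the directions in which $b$ could turn.

*Proof.* We use Lemma 3.1 with $\ell=1$, omit $\alpha=\alpha'=0$, and always relate $z$ and $b$ by $z=b/|b|^2$. By (4), $V(w,b)=V(w,0)+\mathcal L_wb$ with $\mathcal L_w$ linear.

*Step 1: Choice of a singular point.* Put $\chi:=32/\eta$ and $\kappa:=200\chi$. For $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{k-1}$, let
$$|x|_\kappa:=(x_1^2+\kappa^2|x_\perp|^2)^{1/2},\qquad\mathcal C:=\{x\mid|x_\perp|<x_1/10\}.$$
The set $\mathcal C$ is an open convex cone of half-angle less than $0.1$.

Since $k-1\le p-1$, there is $\beta_0\in\mathbb R^{k\times(p-1)}$ with $\beta_0\beta_0^{\mathsf T}=(\kappa^2-1)\operatorname{diag}(0,I_{k-1})$. For $w_0:=(0,\beta_0,0)$, (4) gives
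$$\|\mathcal L_{w_0}x\|^2=2|x|^2+2|\beta_0^{\mathsf T}x|^2=2|x|_\kappa^2.$$
There is also a constant $C_0$ with $\|\partial_wV(w,b)\|\le C_0|b|$ whenever $|w-w_0|\le1\le|b|$.

Choose $S_0\in\mathrm O(N)$ with $S_0\Xi(w_0,0)=U^\star$, and put $\tilde f_S(w,z):=f(S\,\Xi(w,z))$. Take an open ball $\mathcal B$ around $(w_0,0)$, of radius at most $\min\{1,\eta/(200C_0)\}$, so small that
$$|x|_\kappa\le\|\mathcal L_wx\|\le2|x|_\kappa,\qquad|b|_\kappa\le\|V(w,b)\|\le2|b|_\kappa\tag{5}$$
for all $x$ and all $(w,z)\in\mathcal B$ with $z\neq0$. After shrinking $\mathcal B$, there is $m>0$ such that $\tilde f_S$ is $m$-strongly convex on $\mathcal B$ for all $S$ near $S_0$.

*Step 2: Choice of the center points.* For $S$ near $S_0$, the function $\tilde f_S(\cdot,0)$ has a unique stationary point $w_S$ with $(w_S,0)\in\mathcal B$, and $w_S$ depends continuously on $S$. Put $g_S:=\nabla_z\tilde f_S(w_S,0)$. Let $\mathcal S$ consist of those $S$ in a small open neighborhood of $S_0$ for which $g_S\in\mathcal C$. This set is open.

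The map $S\mapsto\nabla\tilde f_S(w_0,0)$ vanishes at $S_0$. Its derivative there is the composition of the infinitesimal action of $\mathrm O(N)$, which is surjective, with the invertible Hessian of $\tilde f_{S_0}$. Hence the map takes the values $(0,te_1)$, for small $t>0$, arbitrarily near $S_0$. Thus $\mathcal S\ne\emptyset$.

Fix $S\in\mathcal S$, and write
$$F:=f_S,\qquad g:=g_S,\qquad\bar U:=S\,\Xi(w_S,0),\qquad\Delta:=F-f(\bar U).$$
The point $\bar U$ is singular by Lemma 3.1, and it is non-stationary because $g\ne0$. For $(w,z)\in\mathcal B$ with $b\in\mathcal C$, strong convexity gives
$$\Delta(V(w,b))\ge\frac{|g|}{2|b|}+\frac m2\big(|w-w_S|^2+|z|^2\big)>0.\tag{6}$$
For a small $\varepsilon>0$, define the open set
$$\mathcal T:=\{V=V(w,b)\mid(w,z)\in\mathcal B,\ b\in\mathcal C,\ \Delta(V)<\varepsilon,\ \Delta(V)\|V\|<\chi|g|\}.$$
It contains $V(w_S,te_1)$ for large $t$, because there $\Delta=g_1/t+O(t^{-2})$ and $\|V\|\le2t$. On $\mathcal T$, (5) and (6) give $\kappa|b_\perp|\le\|V\|<\chi|g|/\Delta\le2\chi|b|$, so
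$$|b_\perp|\le|b|/100.\tag{7}$$

If the neighborhood of $S_0$ and $\varepsilon$ are small enough, every admissible step from $\mathcal T$ ends at a point $V(w^+,b^+)$ with $(w^+,z^+)\in\mathcal B$. If $U^\star$ is the unique global minimizer, this follows from compactness and the decrease of $F$. If $\Gamma<\infty$, then (6) places $U$ arbitrarily near $U^\star$, and by Lemma 2.1(a) the step moves $U$ by at most $4\Gamma\|\operatorname{grad}f(U)\|$, which is arbitrarily small.

*Step 3: A gradient inequality on $\mathcal T$.* By (6), for small $\varepsilon$ the vector $g':=\nabla_z\tilde f_S(w,z)$ lies in $\mathcal C$ and satisfies $|g'|\le2|g|$. By the chain rule,
$$-\langle\nabla F,\mathcal L_wx\rangle=v\cdot x,\qquad v:=\frac1{|b|^2}\Big(\frac{2bb^{\mathsf T}}{|b|^2}-I_k\Big)g'.$$
Here $|v|=|g'|/|b|^2$ and $\angle(v,b)=\angle(g',b)<0.2$, so $\angle(v,e_1)<0.3$. Taking $x=e_1$ gives $\|\nabla F\|\ge|v|/4$. We claim that, for small $\varepsilon$,
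$$\|\nabla F\|\ge\frac{\Delta^2}{32|g|}\quad\text{on }\mathcal T.\tag{8}$$
Indeed, convexity, (6) and $|b|\le\chi|g|/\Delta$ yield
$$\Delta\le\nabla_w\tilde f_S\cdot(w-w_S)+g'\cdot z\le C_0\frac{\chi|g|}{\Delta}\|\nabla F\|\sqrt{\frac{2\Delta}m}+\sqrt{8|g|\|\nabla F\|},$$
where we used $|g'||z|=\sqrt{|g'||v|}$. If (8) failed, the right-hand side would be at most
$$\frac{C_0\chi}{32}\sqrt{\frac{2\varepsilon}m}\,\Delta+\frac\Delta2,$$
which is less than $\Delta$ for small $\varepsilon$.

*Step 4: Invariance.* Let $V\to V^+=V+Y$ be admissible with $V\in\mathcal T$, and put $x:=b^+-b$. We first show that $b^+\in\mathcal C$. If $|x|\le|b|/20$, this follows from (7). Otherwise $|b^+|\le21|x|$, and the choice of $\mathcal B$ gives
$$\|Y-\mathcal L_wx\|=\|V(w^+,b^+)-V(w,b^+)\|\le\frac\eta{100}|b^+|\le\frac\eta4|x|_\kappa.$$
The angle condition and (5) then give
$$v\cdot x\ge\|\nabla F\|\big(\eta\|\mathcal L_wx\|-2\|Y-\mathcal L_wx\|\big)\ge\frac\eta8|v||x|_\kappa.$$
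Thus $|x_\perp|\le|x|/800$, so $x\in\mathcal C\cup(-\mathcal C)$. Since $v\cdot x>0$, we have $x\in\mathcal C$, and hence $b^+=b+x\in\mathcal C$.

By (6), $0<\Delta^+<\Delta$, where $\Delta^+:=\Delta(V^+)$. As in the Łojasiewicz length argument for descent methods [8], (3) and (8) imply
$$\frac{\chi|g|}{\Delta^+}-\frac{\chi|g|}{\Delta}\ge\frac{\chi|g|(\Delta-\Delta^+)}{\Delta^2}\ge\|Y\|.$$
Hence $\|V^+\|<\chi|g|/\Delta^+$, and $V^+\in\mathcal T$.

*Step 5: Convergence.* Along a run in $\mathcal T$, the values $\Delta(V_n)$ decrease. If their limit were positive, the run would be bounded, and (8) would contradict Definition 2.2(b). Thus $\Delta(V_n)\to0$, and (6) gives $U_n\to\bar U$. $\square$

**Remark 3.3 (Prescribed center points).** For $f(U)=\frac12\|U-U^\star\|^2$ with $U^\star\in\mathrm{St}(p,N)$, the function $f_S$ depends only on $S^{\mathsf T}U^\star$. Hence, if $N\le2p$, every center point has a trap for an open set of targets $U^\star$. This includes the block-diagonal center points used in [1].

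### 3.3. Absence of traps for $N>2p$

In this subsection, *definable* refers to a fixed o-minimal structure over the real field [9]. The restriction to $\mathrm{St}(p,N)$ of any semialgebraic or real-analytic function is definable in such a structure. The properties we use are listed in Fact A.1.

**Definition 3.4 (Exceptional center points).** A center point $S$ is *exceptional* for $f$ if there are $U\in\mathrm{St}(p,N)$ and a nonzero $\Omega\in Q_{p,p}$ such that
$$\operatorname{grad}f(U)=U\Omega,\qquad(U+S_{\rm le})\Omega=0.\tag{9}$$

**Theorem 3.5 (No trap outside a null set).** *Let $N>2p$, and let the restriction of $f$ to $\mathrm{St}(p,N)$ be definable.*

*(a) The exceptional center points form a nowhere dense Haar-null subset of $\mathrm O(N)$. There are none if $p=1$, or if $f(UO)=f(U)$ for all $O\in\mathrm O(p)$.*

*(b) If $S$ is not exceptional, then from every $V_0\in Q_{N,p}$ there is a run with $\liminf_n\|\operatorname{grad}f(U_n)\|=0$. In particular, $f_S$ has no trap.*

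Together with Theorem 3.2, this gives the threshold.

**Corollary 3.6.** *Let $p<N$, and let $f$ be real-analytic with a unique, nondegenerate global minimizer over $\mathrm{St}(p,N)$. For any $c$, $\theta$ and $\Gamma$, the set of center points having a trap is Haar-null if and only if $N>2p$.*

For a $C^1$ function $F$ on a Euclidean space, we call $(V_j)$ a *valley sequence* if each $V_j$ is a local minimizer of $F$ on the sphere $\{V\mid\|V\|=\|V_j\|\}$ and
$$\|V_j\|\to\infty,\qquad\nabla F(V_j)=-\lambda_jV_j,\qquad\lambda_j>0,\qquad\lambda_j\|V_j\|^2\to0.$$
The proof of Theorem 3.5 rests on two lemmas. The first produces a valley sequence from a region that runs cannot leave. It is proved in Appendix A.

**Lemma 3.7 (Invariant sets contain valleys).** *Let $F$ be a bounded definable $C^1$ function on a Euclidean space, and let $\mathcal K$ be a nonempty closed set on which $\nabla F\ne0$. Suppose that for every $V\in\mathcal K$ there is $t>0$ with*
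$$\{V+Y\mid0<\|Y\|<t,\ \angle(Y,-\nabla F(V))<\theta\}\subset\mathcal K.\tag{10}$$
*Then $\mathcal K$ contains a valley sequence.*

The second lemma is where $N>2p$ is used. Its test direction is borrowed from the rank-deficiency argument for low-rank semidefinite optimization [10].

**Lemma 3.8 (Ends of valleys).** *Let $N>2p$, and let $(V_j)$ be a valley sequence of $f_S$. Then every cluster point of $(\Phi_S^{-1}(V_j))$ satisfies (9) for some, possibly zero, $\Omega\in Q_{p,p}$.*

*Proof.* We take $S=I$, drop the index $j$, and use the notation of Lemma 2.1(b). Put
$$D:=B^{\mathsf T}B,\qquad P_0:=\lambda I_p-H,\qquad P:=MP_0M^{\mathsf T},\qquad\Lambda:=\lambda M^{\mathsf T}(I_p+A)M^{\mathsf T}.$$
The matrix $P$ is symmetric.

*First-order condition.* The equation $-\nabla f_I(V)=\lambda V$ gives $2K=\lambda(I_p+A)-P_0$ and $G_{\rm lo}=BP_0M^{\mathsf T}$. The latter reads $2G_{\rm lo}=-U_{\rm lo}P$. Since $K=X^{\mathsf T}(G_{\rm up}-B^{\mathsf T}G_{\rm lo})X^{\mathsf T}$ and $M^{\mathsf T}-2D=2I_p-M=U_{\rm up}M$, the former gives
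$$2G_{\rm up}=\Lambda-(M^{\mathsf T}-2D)P_0M^{\mathsf T}=\Lambda-U_{\rm up}P.$$
Hence
$$2G=I_{N\times p}\Lambda-UP.\tag{11}$$

*Second-order condition.* Since $k>p$, there is a unit vector $e\in\mathbb R^k$ with $e^{\mathsf T}B=0$. For $y\in\mathbb R^p$, the direction $Y:=(0,ey^{\mathsf T})$ is orthogonal to $V$. Along $V+tY$, the matrix $M$ becomes $M+t^2yy^{\mathsf T}$, so
$$\Phi_I^{-1}(V+tY)=U-2t\begin{bmatrix}0\\ey^{\mathsf T}X\end{bmatrix}-2t^2Wyy^{\mathsf T}X+O(t^3).$$
Let $L_f$ bound the operator norm of $\nabla^2f$ on $\mathrm{St}(p,N)$. Local minimality on the sphere gives
$$0\le\nabla^2f_I(V)[Y,Y]+\lambda\|Y\|^2\le4L_f|X^{\mathsf T}y|^2+2y^{\mathsf T}P_0y.$$
Therefore $P\succeq-2L_fI_p$.

*Boundedness.* We have $U_{\rm up}^{\mathsf T}\Lambda=\lambda(2I_p-M^{\mathsf T})(I_p+A)M^{\mathsf T}$ and $M^{\mathsf T}(2I_p-M^{\mathsf T})=I_p-(D-A)^2$. Hence
$$\operatorname{Tr}(U_{\rm up}^{\mathsf T}\Lambda)=\lambda\big(p+\|A\|^2-\|D\|^2-2\|BA\|^2\big).$$
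Taking the inner product of (11) with $U$ yields
$$\operatorname{Tr}P+\lambda\|D\|^2+2\lambda\|BA\|^2=\lambda(p+\|A\|^2)-2\langle U,G\rangle.$$
The right-hand side is bounded along the sequence. Since $P\succeq-2L_fI_p$, both $P$ and $\lambda\|BA\|^2$ are bounded. By (11), so is $\Lambda$.

*Passage to the limit.* We have $\lambda\|V\|^2\to0$, and thus also $\lambda\|BA\|\|B\|\to0$. Consequently,
$$X^{\mathsf T}\Lambda=\lambda(I_p-A^2+D+AD)\to0,\qquad\Lambda X^{\mathsf T}=\lambda(I_p-A^2+D+DA)\to0.$$
Pass to a subsequence on which $U$ tends to the given cluster point and $P,\Lambda$ converge, and denote limits by bars. Then $\bar X^{\mathsf T}\bar\Lambda=\bar X\bar\Lambda^{\mathsf T}=0$. The identity $U^{\mathsf T}U=I_p$ gives $|Wx|^2=x^{\mathsf T}Xx$ for every $x$, so $\bar W\bar\Lambda=\bar W\bar\Lambda^{\mathsf T}=0$. In particular, $I_{N\times p}\bar\Lambda=-\bar U\bar\Lambda$, and (11) becomes $2\bar G=-\bar U(\bar\Lambda+\bar P)$. Thus (9) holds with $\Omega:=-\frac12\operatorname{Skew}(\bar\Lambda)$. $\square$

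*Proof of Theorem 3.5.* (a) If $p=1$, then $Q_{p,p}=\{0\}$. If $f$ is right-invariant, then $\operatorname{grad}f(U)$ is orthogonal to $U\Omega$, so (9) forces $\Omega=0$.

In general, the blocks $Q=S_{\rm le}$ of exceptional center points form a definable subset of $\mathrm{St}(p,N)$. It suffices to show that this subset has empty interior. Suppose otherwise. By Fact A.1, on some open subset we can choose $C^2$ solutions $U(Q),\Omega(Q)$ of (9), with $\Omega$ of constant positive rank.

Let $\Pi(Q)$ be the orthogonal projector onto the range of $\Omega$, and put $\phi(Q):=f(U(Q))$. Differentiating $(U+Q)\Pi=0$ gives $dU\,\Pi=-dQ\,\Pi-(U+Q)\,d\Pi$. Moreover, $U\Omega=-Q\Omega$ and $(U+Q)^{\mathsf T}U\Omega=\Omega-\Omega=0$. Therefore
$$d\phi=\langle U\Omega,dU\,\Pi\rangle=\langle Q\Omega,dQ\rangle.$$
It follows that $\phi$ is annihilated by the vector fields $Q\mapsto(I-QQ^{\mathsf T})Z$ for constant $Z\in\mathbb R^{N\times p}$, and hence by their Lie brackets. At a given $Q$, take a unit vector $e$ with $Q^{\mathsf T}e=0$, and choose $Z_1=ex^{\mathsf T}$ and $Z_2=ey^{\mathsf T}$. The bracket of the two fields at $Q$ is $-Q(xy^{\mathsf T}-yx^{\mathsf T})$. Thus $\langle\Omega,xy^{\mathsf T}-yx^{\mathsf T}\rangle=0$ for all $x,y$, which contradicts $\Omega\neq0$.

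(b) Let $\mathcal R$ be the set of points reachable from $V_0$ by finitely many admissible steps, including $V_0$ itself. We claim that
$$\inf_{V\in\mathcal R}\|\operatorname{grad}f(\Phi_S^{-1}(V))\|=0.\tag{12}$$
Otherwise, this norm has a positive lower bound on $\mathcal K:=\overline{\mathcal R}$, and $\nabla f_S\ne0$ there.

Let $V\in\mathcal K$. For small $t$, every $Y$ in (10) satisfies the three conditions in (2) strictly. They remain true if the endpoint $V+Y$ is kept and $V$ is replaced by a nearby point of $\mathcal R$. Hence (10) holds. Lemmas 3.7 and 3.8 now produce a solution of (9) with $\operatorname{grad}f\ne0$, so $S$ is exceptional. This contradiction proves (12).

Since $V_0$ was arbitrary, we can apply (12) repeatedly and concatenate the resulting finite sequences. This gives $\liminf_n\|\operatorname{grad}f(U_n)\|=0$. Definition 2.2(b) then holds by Lemma 2.1(a). $\square$

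**Remark 3.9 (Scope of Theorem 3.5).** Since $\theta>0$ is arbitrary, the theorem says that at a non-exceptional center point every run can be rescued, at any stage, by short steps arbitrarily close in direction to the negative gradient. It does not assert that exact gradient descent succeeds from almost every initial point; we do not settle that question. The failures in Theorems 3.2 and 4.1 do apply to exact gradient descent.

### 3.4. Comparison with similar phenomena

(i) The mobility analysis in [1, 2] and the conditioning bounds of Tian, Hu, Yao and Li [6] quantify the distortion of the chart and motivate restarts. They do not determine the limit of an unbounded run. Under the hypotheses of [1, Section 3.2], the adaptive strategy keeps $(V_n)$ bounded and therefore has a stationary cluster point. Theorem 3.2 shows that, without changes of center point, this guarantee can be lost even for a randomly chosen center point.

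(ii) A parametrization that is not a local diffeomorphism can create extra stationary points [5]. This cannot happen for $\Phi_S^{-1}$. Convergence to a non-stationary point with a vanishing stationarity measure also occurs on bounded-rank matrices, as shown by Levin, Kileel and Boumal [11]. There the feasible set is singular, whereas here it is a compact smooth manifold.

(iii) Josz and Li [12] study spurious local minima at infinity, defined through setwise local minimality. Our traps need not be visible in the connectivity of sublevel sets. If $N-p\ge2$, deleting $E_{N,p}(S)$ disconnects no connected open set, so the components of the strict sublevel sets of $f_S$ correspond exactly to those of $f$. The traps of Theorem 3.2 then come from the Euclidean metric of $Q_{N,p}$.

## 4. The toy problem revisited

Let $2\le p<N$ and $0<\delta<\pi/2$. Put $J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and consider
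$$f(U)=\tfrac12\|U-U^\star\|^2,\qquad U^\star:=\operatorname{diag}(-\cos\delta\,I_2+\sin\delta\,J,\ I_{N-2})\,I_{N\times p},\qquad S=I.\tag{13}$$
The experiment in [1, Section 4.1] is the case $(p,N,\delta)=(10,1000,\pi/128)$.

Let $\bar U:=\operatorname{diag}(-I_2,I_{N-2})I_{N\times p}$ and $\omega:=\operatorname{diag}(J,0)\in Q_{p,p}$. Then
$$\operatorname{grad}f(\bar U)=\sin\delta\,\bar U\omega\neq0,\qquad(\bar U+I_{N\times p})\omega=0,\tag{14}$$
so the center point is exceptional.

**Theorem 4.1 (A trap in every codimension).** *For the problem (13) and any $\Gamma<\infty$, there is a nonempty open set $\mathcal T$ such that every run started in $\mathcal T$ stays in $\mathcal T$ and satisfies $U_n\to\bar U$.*

*Proof.* We use Lemma 3.1 with $\ell=2$, $\alpha=\zeta J$ and $\alpha'=-sJ$. With $d:=\det(b^{\mathsf T}b)$, inversion of a $2\times2$ matrix gives
$$z=b(\zeta J+b^{\mathsf T}b)^{-1},\qquad s=\frac\zeta{\zeta^2+d},\qquad\|z\|^2=\frac{\|b\|^2}{\zeta^2+d}.$$
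By (4), $\zeta$ is an entry of $V$, and $b$ is a submatrix of $V$. Put $y:=(w,z)$, $F:=f_I$, $\Delta:=F-f(\bar U)$ and $\sigma:=4\sin\delta$. The point $\bar U$ corresponds to $(y,s)=0$.

*Step 1: Local estimates.* With $\Theta:=\operatorname{diag}(\cos\delta\,I_2,I_{p-2})\succ0$, we have
$$\Delta=\tfrac12\|(U-\bar U)\Theta^{1/2}\|^2-\sin\delta\,\langle\omega,U_{\rm up}\rangle.$$
Up to third-order terms in $(y,s)$, (1) gives $U_{\rm up}=\operatorname{diag}(-I_2,I_{p-2})(I_p-2L'+2A'^2)$. Since $A'^2$ is symmetric, the Taylor expansion of $\Delta$ is
$$\Delta=\sigma s+q(y,s)+O(|(y,s)|^3),\tag{15}$$
where $q$ is a positive definite quadratic form.

For a small $\mu>0$, consider the open set
$$\mathcal D:=\{V(w;\zeta J,b)\mid\zeta>1/\mu,\ \|b\|^2<\mu\zeta,\ |w|<\mu\}.$$
On $\mathcal D$ we have $|y|\le2\mu$, $\|b\|^2\le2\zeta^2\|z\|^2$ and $0\le1/\zeta-s\le\mu\|z\|^2/4$. We claim that, for a sufficiently small $\mu$, there are $c_1,C_1>0$ such that on $\mathcal D$
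$$c_1|y|^2\le\Delta-\frac\sigma\zeta\le C_1\Big(|y|^2+\frac1{\zeta^2}\Big),\qquad\zeta\|\nabla F\|\ge c_1|y|-\frac{C_1}\zeta.\tag{16}$$
The first two inequalities follow from (15). For the last, differentiate along $(e^tw,\zeta,e^tb)$ at $t=0$. With constants independent of $\mu$,
$$\dot z=z-2zb^{\mathsf T}b(\zeta J+b^{\mathsf T}b)^{-1}=z+O(\mu\|z\|),\qquad|\dot s|\le\mu\|z\|^2,$$
and $\|\dot V\|=O(\zeta|w|+\|b\|)=O(\zeta|y|)$. Hence (15) gives
$$\langle\nabla F,\dot V\rangle=2q(y,0)+O(\mu|y|^2+|y|/\zeta),$$
which proves (16). We fix such a $\mu$.

*Step 2: Invariance.* Let $\nu:=c_1\mu/16$. For a small $\varepsilon\in(0,\nu)$, put
$$\mathcal T:=\{V\in\mathcal D\mid\Delta<\varepsilon,\ \zeta\Delta<\sigma+2\nu\}.$$
This open set contains all points with $y=0$ and large $\zeta$. By (16), on $\mathcal T$ we have
$$\zeta\ge\sigma/\Delta>\sigma/\varepsilon,\qquad|y|^2<\mu/(8\zeta),\qquad\|b\|^2<\mu\zeta/4.\tag{17}$$
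Thus $U\to\bar U$ uniformly on $\mathcal T$ as $\varepsilon\to0$. By (14) and Lemma 2.1(a), $\nabla F\to0$ uniformly as well. Since $\Gamma<\infty$, admissible steps $V\to V^+=V+Y$ from $\mathcal T$ are uniformly short. For small $\varepsilon$, we therefore have $\|Y\|\le1$, and $U^+$ is so near $\bar U$ that it has coordinates with $|w^+|<\mu$. Together with (17), this gives $V^+\in\mathcal D$ and $0<\Delta^+<\Delta$.

If $\zeta\Delta\le\sigma+\nu$, then $\zeta^+\Delta^+\le(\zeta+1)\Delta<\sigma+2\nu$.

If $\zeta\Delta>\sigma+\nu$, then (16) gives $|y|^2\ge\nu/(2C_1\zeta)$ for small $\varepsilon$. Hence $\zeta\|\nabla F\|$ is at least a constant multiple of $\zeta^{-1/2}$, whereas $\Delta=O(1/\zeta)$. For small $\varepsilon$ we thus have $\eta\zeta\|\nabla F\|\ge\Delta$, and (3) yields
$$\zeta^+\Delta^+\le\zeta\big(\Delta-\eta\|\nabla F\|\|Y\|\big)+\|Y\|\Delta\le\zeta\Delta.$$
In both cases, $V^+\in\mathcal T$.

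*Step 3: Convergence.* If $\lim_n\Delta(V_n)>0$ along a run in $\mathcal T$, then $(\zeta_n)$ is bounded, and so is $(V_n)$. Definition 2.2(b) would then give a stationary point of $f$ near $\bar U$, which is impossible for small $\varepsilon$. Hence $\Delta(V_n)\to0$, and (17) gives $U_n\to\bar U$. $\square$

**Remark 4.2 (The trap is reached from near the origin).** By Lemma 2.1(b), gradient descent for (13) preserves the line $V=(\zeta\omega,0)$. On this line, $F=2+2\cos(2\arctan\zeta-\delta)$ has negative derivative for $\zeta>\tan(\delta/2)$. Since $\nabla F$ is Lipschitz [1, Appendix A], a small constant stepsize generates runs. From any $\zeta_0>\tan(\delta/2)$, the iterates satisfy $\zeta_n\to\infty$ and enter $\mathcal T$. By continuity, so do the iterates from an open neighborhood of this initial point in $Q_{N,p}$. For $\delta=\pi/128$, this gives an open set of failing initial points of spectral norm below $0.013$. The experiment in [1] used an adaptive trial stepsize, so we make no claim about its individual runs.

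## 5. Conclusion

The singular-point issue can cause convergence to a non-stationary point while the gradient in the chart passes every stopping tolerance. For $p<N\le2p$, this happens for open sets of center points and initial points, simultaneously for all Armijo-type methods with given constants. For $N>2p$ and definable costs, such traps are confined to the null set of center points described by (9). The standard toy problem shows that a structured cost and a structured center point can fall into this set.

## Appendix A. Proof of Lemma 3.7

The proof selects points of least gradient on level sets, as in Kurdyka [13]. It also uses a bounded control function with a negligible radial derivative, an idea from work on the gradient conjecture [14]. The set $\mathcal K$ need not be definable.

**Fact A.1 ([9]).** The following hold in every o-minimal structure over the real field.

(a) Every definable family of nonempty sets has a definable selection.

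(b) For finitely many definable sets and maps, and any finite order $m$, there is a finite decomposition into $C^m$ cells that is compatible with the sets and on whose cells the maps are $C^m$. In particular, a definable subset of a definable manifold with empty interior is nowhere dense and null.

(c) A definable function of one real variable is $C^1$ and monotone for all large arguments.

Write $r:=\|V\|$, and split gradients into radial and tangential parts:
$$\nabla\phi=(\partial_r\phi)\frac Vr+\nabla'\phi,\qquad\nabla'\phi\perp V.$$

**Lemma A.2.** *Let $\epsilon>0$.*

*(a) If $g$ is bounded, definable and $C^1$ on an open definable set, then $|\partial_rg|\le\epsilon(\|\nabla'g\|+1/r)$ at all points of this set with sufficiently large norm.*

*(b) Through every point $V$ of sufficiently large norm in a definable set $\mathcal Z$, there passes a $C^1$ curve in $\mathcal Z$ whose velocity at $V$ is $V/r+e$, with $e\perp V$ and $\|e\|\le\epsilon$.*

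*Proof.* A bounded definable function $\phi(R)$ satisfies $R\phi'(R)\to0$. Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $\phi$ unbounded.

Every unbounded definable set contains a definable $C^1$ curve $v(R)$, defined for large $R$, with $\|v(R)\|=R$. Applying the preceding observation to $v/R$ gives $v'=v/R+e(R)$, with $e\perp v$ and $e\to0$.

If (a) failed on an unbounded set, such a curve in that set would satisfy
$$\partial_rg+\langle\nabla'g,e\rangle=(g\circ v)'=o(1/R),$$
a contradiction. For (b), decompose $\mathcal Z$ into $C^1$ cells. In each cell, consider the points whose tangent space contains no vector of the required form. If these were unbounded, the velocity of a curve $v$ among them would be such a vector. $\square$

*Proof of Lemma 3.7.* Put $\tau:=\frac12\sin\theta$.

*Step 1: A descent principle.* Suppose that (10) holds at $V\neq0$, and that $\phi$ is $C^1$ near $V$. Suppose also that $\nabla'\phi(V)$ is a positive multiple of $\nabla'F(V)\ne0$, and that $|\partial_r\phi|<\tau\|\nabla'\phi\|$ at $V$. Then $V$ is not a local minimizer of $\phi$ on $\mathcal K$. Indeed, the direction
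$$Y:=-\frac{\nabla F}{\|\nabla F\|}-\tau\frac{\nabla'F}{\|\nabla'F\|}$$
makes an angle at most $\arcsin\tau<\theta$ with $-\nabla F$, and
$$\langle\nabla\phi,Y\rangle\le|\partial_r\phi|-\tau\|\nabla'\phi\|<0.$$

*Step 2: Control functions.* Let $\Sigma$ be the image of $V\mapsto(r,F(V))$ on $\{r>0\}$. For $(R,s)\in\Sigma$, choose definably a unit vector $\xi(R,s)$ such that $R\xi$ minimizes $\|\nabla'F\|$ on the compact set $\{r=R,\ F=s\}$.

By cell decomposition, there are $R_0\ge1$ and bounded definable $C^1$ functions $m_0<\dots<m_q$ on $(R_0,\infty)$ with the following properties. The set $\Sigma\cap\{R>R_0\}$ consists of their graphs and some of the open strips between consecutive graphs. On each such strip, $\xi$ is $C^1$, and each coordinate $\partial_s\xi_i$ in an orthonormal basis has a constant sign $\sigma_i\in\{-1,0,1\}$.

On such a strip $m_{j-1}<s<m_j$, define
$$\Psi(R,s):=\sum_i\sigma_i\Big(\xi_i(R,s)-\lim_{t\uparrow m_j(R)}\xi_i(R,t)\Big).$$
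This function is bounded and definable, and it is $C^1$ after enlarging $R_0$. Differentiating $F(R\xi)=s$ with respect to $s$ gives
$$1=R\langle\nabla'F(R\xi),\partial_s\xi\rangle\le R\|\nabla'F(R\xi)\|\,\partial_s\Psi.$$
Thus $\partial_s\Psi>0$ and $\Psi<0$. Moreover, $\Psi\to0$ at every point of the upper edge of the strip. For fixed $R$ this holds by definition, and continuity together with monotonicity in $s$ extends it to varying $R$.

On $\mathcal O_j:=\{r>R_0,\ m_{j-1}(r)<F<m_j(r)\}$, put $g:=\Psi(r,F)$. Then $\nabla'g=(\partial_s\Psi)\nabla'F$. By the choice of $\xi$ and Lemma A.2(a), after enlarging $R_0$ we have
$$\|\nabla'g\|\ge\frac1r,\qquad|\partial_rg|\le\frac\tau2\|\nabla'g\|\quad\text{on }\mathcal O_j.\tag{18}$$
We enlarge $R_0$ once more so that Lemma A.2(b), with $\epsilon=\tau/2$, applies on each set $\mathcal Z_j:=\{r>R_0,\ F=m_j(r)\}$.

*Step 3: The lowest graph met by $\mathcal K$.* By (10), the infimum $F_*:=\inf_{\mathcal K}F$ is not attained. For $\rho>0$, the set $\mathcal K_\rho:=\mathcal K\cap\{F\le F_*+\rho\}$ is nonempty and closed, and it also has property (10). By compactness, $\inf_{\mathcal K_\rho}r\to\infty$ as $\rho\to0$.

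Take $\rho$ so small that $r>R_0$ on $\mathcal K_\rho$. Let $j$ be the least index such that $\mathcal K_\rho$ meets $\{F\le m_j(r)\}$.

Suppose that $j\ge1$ and that $\mathcal K_\rho$ meets $\mathcal O_j$. For a small $\epsilon\in(0,\tau/2)$, the function $\phi:=g+\epsilon\log r$ takes a negative value on $\mathcal K_\rho\cap\mathcal O_j$. A minimizing sequence in this set is bounded, so it has a cluster point in $\mathcal K_\rho$. This point is not in $\mathcal Z_{j-1}$, by the minimality of $j$. It is not in $\mathcal Z_j$, because there $g\to0$ and $\log r\ge0$. Hence it lies in $\mathcal O_j$ and is a local minimizer of $\phi$ on $\mathcal K_\rho$. This contradicts (18) and Step 1.

Consequently, $h:=F-m_j(r)$ is nonnegative on $\mathcal K_\rho$ and vanishes at some $V\in\mathcal K_\rho$. The curve in $\mathcal Z_j$ through $V$ shows that $|\partial_rh|\le\frac\tau2\|\nabla'h\|$ at $V$. Since $\nabla'h=\nabla'F$, Step 1 forces $\nabla'F(V)=0$. Thus $-\nabla F(V)$ is a nonzero multiple of $V$.

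The same curve, suitably oriented, therefore enters the open cone in (10) for $\mathcal K_\rho$. We obtain an interior point $V_\rho$ of $\mathcal K_\rho$ with $h(V_\rho)=0$. It is an unconstrained local minimizer of $h$. Hence it is a local minimizer of $F$ on its sphere, and
$$\nabla F(V_\rho)=m_j'(r)\frac{V_\rho}r.$$

*Step 4: Passage to infinity.* Let $\rho\to0$ along a sequence on which $j$ is constant. Then $r=\|V_\rho\|\to\infty$, and $m_j(r)=F(V_\rho)$ tends to $F_*$ from strictly above. By Fact A.1(c), $m_j'<0$ for large arguments. Since $m_j$ is bounded, $rm_j'(r)\to0$. Thus $\lambda:=-m_j'(r)/r$ is eventually positive and satisfies $\lambda r^2\to0$. A tail of the points $V_\rho$ is the required valley sequence. $\square$
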